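\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defin}{Definition}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Competitive Caching over Overlapping Edge Pools:\\ Sharp Conditions for a Unique Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge caches serve overlapping populations, so the value of memory in one cache depends on what a content provider holds in the others. De Pellegrini, Massaro, Goratti and El-Azouzi modelled the sale of a single memory pool as a Kelly mechanism and proved that its Nash equilibrium exists and is unique. We determine how far this theorem extends to several pools, each with a positive reservation, its own bid bounds and convex, strictly increasing tariffs.

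The equilibrium is unique for all values of the remaining parameters if and only if the coverage matrix is, up to scaling, the incidence matrix of a laminar family. In that case a decentralized update converges to it geometrically. Every other matrix admits two equilibria with at most three providers, one content class and a common linear price. For arbitrary coverage and fixed caching policies, uniqueness holds when the availability is at most $1/2$. Over all coverage matrices and convex tariffs, this constant is best possible.

The laminar result follows from a theorem on simultaneous Kelly auctions whose convex losses satisfy a balance inequality with common weights. The inequality covers gross substitutes and two-link routes. Among smooth, strictly decreasing losses it is also necessary in a maximal domain sense.
\end{abstract}

\section{Introduction}\label{sec:intro}

Video makes up much of the load on mobile networks, and it can saturate the backhaul links of small cells. Storing popular contents next to the cells relieves these links. It also gives the mobile network operator (MNO) a resource to sell, since content providers (CPs) will pay for memory that lowers their missed cache rate (MCR).

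A model of this market was proposed in \cite{source}. Each CP submits a bounded bid, the MNO enters a reservation bid, and memory is divided in proportion to the bids. The main result, \cite[Thm.~2]{source}, states that the game has exactly one Nash equilibrium. Demand is uniform across the network, so that all caches behave as one pool and each CP has a scalar strategy.

An operator with several tiers or sites has several pools to sell, and a user may be within reach of more than one. A CP then bids a vector, and its MCR is not a sum over pools. The proof in \cite{source}, which intersects two monotone curves, no longer applies.

In this paper we show that the conclusion itself can fail, and we identify exactly the deployments on which it holds for all parameters. On these deployments it holds for any number of pools, CPs and content classes, with nonsmooth convex tariffs and with catalogues small enough to be cached in full. For arbitrary deployments and fixed caching policies, we find the largest availability that guarantees uniqueness. Throughout, reservations are positive and bids are bounded pool by pool.

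Sec.~\ref{sec:related} reviews earlier work and lists the results. Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:mcr} gives the property of the MCR that we need. The game is analysed in Sec.~\ref{sec:game}. Sec.~\ref{sec:num} contains an example and Sec.~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Related Works and main contribution}\label{sec:related}

For one resource, the mechanism of Kelly \cite{kelly} is well understood. Uniqueness follows from the modified utilities of Hajek and Gopalakrishnan, presented in \cite{JT}, or from demand and share functions \cite{MB,CH}. We use both ideas to define a player's reply to announced totals. In \cite{BM}, uniqueness with bounds and heterogeneous convex payments is derived from diagonal strict concavity \cite{rosen}, which is verified for logarithmic utilities. In \cite{ghosh}, continuous best-response dynamics are shown to converge on one resource for concave values and convex costs, the equilibrium being unique for differentiable values. Our contribution therefore lies in the case of several resources.

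For that case, \cite{JT} proves existence for an extended game and bounds the efficiency loss. Uniqueness results for simultaneous contests \cite{XZZ,MNG} concern prizes that add up across contests. With a budget shared among resources, even additive values can give several equilibria \cite{FLZ}. Other caching games have been studied with two competing tier operators \cite{WCCY} and with CPs competing for edge devices \cite{SSPA}.

The closest results in spirit concern atomic splittable congestion games. Uniqueness on parallel links is due to \cite{ORS}, and the networks that guarantee it are characterized in \cite{RS}. Harks and Timmermans \cite{HT} prove it for a class of polymatroids that includes laminar matroids, and Harks \cite{harks} proves it for all polymatroids. In those games costs are sums over resources, and the coupling lies in the constraints. From \cite{ORS,HT} we borrow the comparison of two states on the resources that became more expensive, and the use of path decompositions.

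The substitution properties of laminar convex functions and their convolutions belong to discrete convex analysis \cite{murota}; we prove the form that we need. Diagonal dominance is a classical route to uniqueness and stability of competitive prices \cite{AH}, and our update is a t\^atonnement of the kind studied in \cite{CF}.

{\noindent\em Main results.}
\begin{itemize}
\item The caching game has a unique equilibrium for all parameters if and only if its coverage matrix is laminar (Thm.~\ref{thm:laminar}). The theorem of \cite{source} is the case of a $1\times1$ matrix, linear tariffs and large catalogues.
\item If caching policies are fixed, availability at most $1/2$ gives uniqueness on every matrix. No larger constant does so for all matrices and convex tariffs (Thm.~\ref{thm:half}).
\item Simultaneous Kelly auctions have a unique equilibrium whenever the losses are balanced with common weights. A decentralized update finds it at a geometric rate that does not depend on losses or tariffs (Thm.~\ref{thm:general}).
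\item Every smooth, strictly decreasing loss that is not balanced yields, after rescaling, two equilibria in a four-player game with convex tariffs (Thm.~\ref{thm:max}).
\end{itemize}
We know of no earlier characterization of uniqueness for the Kelly mechanism with nonseparable valuations.

\begin{table}[t]\caption{Notation}\centering
\begin{tabular}{|l|l|}\hline
{\it Symbol}&{\it Meaning}\\\hline
$c,\ k,\ i,\ j$& indices of the $C$ CPs, the $K$ pools, the $M$ classes and the user groups\\
$A$& coverage matrix\\
$g_c^{ij}$& demand rate of group $j$ for class $i$ of CP $c$\\
$b_{ck},\ B_{ck},\ P_{ck}$& bid, bid bound and tariff of CP $c$ in pool $k$\\
$\delta_k,\ p_k$& reservation and total bid in pool $k$\\
$x_{ck}$& share of CP $c$ in pool $k$\\
$V_c$& MCR of CP $c$ as a function of its shares\\\hline
\end{tabular}\end{table}

\section{System Model}\label{sec:model}

The MNO sells $K$ pools to $C$ CPs. In pool $k$ it enters a reservation $\delta_k>0$, and CP $c$ bids $b_{ck}\in[0,B_{ck}]$, where $0<B_{ck}<\infty$. Totals and shares are
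\begin{equation}\label{eq:share}
p_k=\delta_k+\sum_c b_{ck},\qquad x_{ck}=b_{ck}/p_k .
\end{equation}
The CP pays $P_{ck}(b_{ck})$. The {\em tariff} $P_{ck}:\R_+\to\R$ is convex and strictly increasing.

Users form finitely many groups, according to location and access rights. Group $j$ sees the cells of pool $k$ as a Poisson process of intensity $\Lambda_{jk}\ge0$, independently over $k$. A cache of pool $k$ has $N_k$ slots. The {\em coverage matrix} is $A_{jk}=\Lambda_{jk}N_k$.

Class $i$ of CP $c$ has $N_c^i$ contents and is requested by group $j$ at rate $g_c^{ij}\ge0$. If the class occupies a fraction $y_k$ of pool $k$, a cell of that pool holds a given content with probability $N_ky_k/N_c^i$. Thus $y$ lies in the box $Q_c^i=\prod_k[0,N_c^i/N_k]$. For radio range $r$, the thinning argument of \cite{source} gives the MCR of the class as
\[
F_c^i(y)=\sum_j g_c^{ij}e^{-\theta_c^i(Ay)_j},\qquad \theta_c^i=\pi r^2/N_c^i .
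\]

A family of sets is laminar if any two of its members are nested or disjoint.

\begin{defin}[Laminar coverage]
The matrix $A$ is {\em laminar} with weights $a_1,\dots,a_K>0$ if the supports $S_j$ of its rows form a laminar family and there are $\rho_j>0$ with $A_{jk}=\rho_ja_k$ for all $k\in S_j$.
\end{defin}

Examples are disjoint sites, any number of superposed tiers with proportional densities, and such tiers with nested access rights. Laminarity can fail in only two ways.

\begin{lma}[Obstructions]\label{lem:obs}
If $A$ is not laminar then, after renumbering the pools, it has two rows $\alpha,\beta$ such that either
\begin{itemize}
\item[I.] $\alpha_1,\alpha_2,\beta_1,\beta_2>0$ and $\alpha_1\beta_2<\alpha_2\beta_1$, or
\item[II.] $\alpha_1,\alpha_2,\beta_2,\beta_3>0$ and $\alpha_3=\beta_1=0$.
\end{itemize}
\end{lma}

Pattern I occurs when two districts have different mixes of the same two tiers. Pattern II occurs when a wide-area pool covers two hotspots, each with a pool of its own.

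\section{Optimal Missed Cache Rate}\label{sec:mcr}

We keep the two types of CP of \cite{source}, and both may be present in one game.

{\noindent\bf Caching Rate Optimizers.} The CP uses in every pool a fixed policy $u_c^i\ge0$, with $\sum_iu_c^i=1$ and $u_c^iN_k\le N_c^i$. Its MCR is
\begin{equation}\label{eq:rate}
V_c(x)=\sum_iF_c^i(u_c^ix).
\end{equation}

{\noindent\bf Simultaneous Optimizers.} The CP places its contents optimally across all pools:
\begin{equation}\label{eq:sim}
V_c(x)=\min\Big\{\sum_iF_c^i(x^i):\ x^i\in Q_c^i,\ \sum_ix^i\le x\Big\}.
\end{equation}

More generally, a {\em loss} is a continuous, convex, nonincreasing function $V:\R_+^K\to\R$. We say that $x$ is {\em demanded at} $m\in\R^K$ if it minimizes $V(y)+m\cdot y$ over $\R_+^K$. This forces $m\ge0$.

\begin{defin}[Balanced loss]
Let $a_1,\dots,a_K>0$. A loss is {\em $a$-balanced} if, whenever $x$ is demanded at $m$ and $x'$ at $m'$,
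\begin{equation}\label{eq:bal}
\sum_{k\in Z}a_k|x'_k-x_k|\le\sum_{k\notin Z}a_k|x'_k-x_k|,\qquad
Z=\{k:(x'_k-x_k)(m'_k-m_k)>0\}.
\end{equation}
\end{defin}

In words, at most half of any change in demand goes in the same direction as the corresponding price. A sufficient condition is that all such pairs satisfy
\begin{equation}\label{eq:sub}
\sum_{k:\,m'_k>m_k}a_k(x'_k-x_k)\le0 .
\end{equation}
Indeed, adding \eqref{eq:sub} to the same inequality with the pairs exchanged gives $\sum_ka_k\,\mathrm{sgn}(m'_k-m_k)(x'_k-x_k)\le0$. The terms with $k\in Z$ equal $a_k|x'_k-x_k|$, and the others are at least $-a_k|x'_k-x_k|$.

\begin{lma}\label{lem:lam}
Let $F(y)=\sum_jf_j(\sum_{k\in S_j}a_ky_k)$, where the $f_j$ are convex and the $S_j$ form a laminar family. Let $Q\subseteq\R_+^K$ be a product of intervals. If $x$ minimizes $F(y)+m\cdot y$ on $Q$ and $x'$ minimizes $F(y)+m'\cdot y$ on $Q$, then \eqref{eq:sub} holds.
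\end{lma}

Inequality \eqref{eq:sub} can be summed over content classes. Hence we do not need to solve the placement problem \eqref{eq:sim}.

\begin{prop}\label{prop:mcr}
The functions \eqref{eq:rate} and \eqref{eq:sim} are losses. If $A$ is laminar with weights $a$, they are $a$-balanced.
\end{prop}

The class of balanced losses also contains the continuous form of gross substitutes, as well as some complements.

\begin{prop}\label{prop:other}
A loss $V$ is $a$-balanced in each of the following cases:\\
i. $V(y_1/a_1,\dots,y_K/a_K)$, taken as $+\infty$ outside $\R_+^K$, is M$^\natural$-convex in the sense of \cite{MS};\\
ii. $V(x)=h(\min\{a_kx_k,a_lx_l\})$ for two pools $k\ne l$.
\end{prop}

\section{Game Model for Content Providers}\label{sec:game}

In a {\em Kelly game}, player $c$ has a loss $V_c$ and chooses its bids to minimize
\[
V_c(x_c)+\sum_kP_{ck}(b_{ck}),
\]
with shares given by \eqref{eq:share}. A {\em caching game on $A$} is a Kelly game whose losses have the form \eqref{eq:rate} or \eqref{eq:sim}. Its parameters are the CPs with their catalogues, demands and policies, the radio range, the tariffs, the bounds and the reservations.

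Let $\Gamma_{ck}(b)$ be the subdifferential at $b$ of the function equal to $P_{ck}$ on $[0,B_{ck}]$ and to $+\infty$ elsewhere. For a linear price $\lambda$, it is $(-\infty,\lambda]$ at $0$, $\{\lambda\}$ in the interior and $[\lambda,\infty)$ at $B_{ck}$. It is empty outside $[0,B_{ck}]$.

Given positive totals $p$, we call $x\in[0,1)^K$ a {\em reply} of player $c$ to $p$ if $x$ is demanded at some $m$ with
\begin{equation}\label{eq:reply}
\gamma_{ck}:=\frac{m_k(1-x_k)}{p_k}\in\Gamma_{ck}(p_kx_k)\qquad\text{for all }k.
\end{equation}

\begin{lma}[Best response]\label{lem:br}
In every Kelly game:\\
i. every mixed Nash equilibrium is pure;\\
ii. a bid profile with totals $p$ is a Nash equilibrium if and only if each $x_c$ is a reply to $p$;\\
iii. if $V_c$ is differentiable, one may take $m=-\nabla V_c(x)$ in \eqref{eq:reply}.
\end{lma}

For a balanced loss, a change in one total affects the reply in that pool at least as much as in all other pools together. The effect is also bounded, however steep the loss or the tariff may be.

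\begin{lma}[Replies]\label{lem:reply}
Let $V_c$ be $a$-balanced. Then player $c$ has exactly one reply $x_c(p)$ to each $p>0$. If $p'$ is obtained from $p$ by multiplying $p_k$ by $e^\tau$, with $\tau\ge0$, the replies $x,x'$ satisfy
\begin{equation}\label{eq:dom}
0\le x_k-x'_k\le\tau,\qquad \sum_{l\ne k}a_l|x'_l-x_l|\le a_k(x_k-x'_k).
\end{equation}
\end{lma}

\subsection{Existence and uniqueness of the Nash Equilibrium}

Put $\bar p_k=\delta_k+\sum_cB_{ck}$, $\kappa=\min_k\delta_k/\bar p_k$ and $\|\ell\|=\sum_ka_k|\ell_k|$.

\begin{thm}[Existence, uniqueness and convergence]\label{thm:general}
Consider a Kelly game whose losses are all $a$-balanced, for the same $a$. It has exactly one Nash equilibrium, even among mixed strategies. Let $p^*$ be its totals. From any start with $\delta_k\le p^0_k\le\bar p_k$, the update
\begin{equation}\label{eq:update}
\log p_k^{t+1}=\log p_k^t+\frac1{C+1}\Big(\frac{\delta_k}{p_k^t}+\sum_cx_{ck}(p^t)-1\Big)
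\end{equation}
satisfies
\[
\|\log p^t-\log p^*\|\le\Big(1-\frac{\kappa}{C+1}\Big)^t\,\|\log p^0-\log p^*\| .
\]
\end{thm}

The proof uses \eqref{eq:dom} to show that the update is a contraction. To run it, a pool needs only $C$, its reservation and the sum of the shares requested from it. By Prop.~\ref{prop:other}, with $a_k$ the capacity of link $k$, the theorem also covers link-by-link bandwidth auctions with reservations and bounded bids in which each user has one route of two links.

We now state the main result.

\begin{thm}[Characterization]\label{thm:laminar}
For a coverage matrix $A$, the following are equivalent:\\
i. $A$ is laminar;\\
ii. every caching game on $A$ has exactly one Nash equilibrium, even among mixed strategies;\\
iii. every caching game on $A$ with at most three CPs, one content class, a common catalogue size and tariffs $P_{ck}(b)=b$ has at most one pure Nash equilibrium.\\
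When these hold, the update \eqref{eq:update} converges as in Thm.~\ref{thm:general}.
\end{thm}

Sufficiency combines Prop.~\ref{prop:mcr} with Thm.~\ref{thm:general}. For necessity, each pattern of Lemma~\ref{lem:obs} allows a wasteful reallocation: the CPs together hold more of every pool involved, yet each CP misses more requests. Memory then has a higher marginal value for everyone, which sustains the higher bids that caused the reallocation.

\subsection{Arbitrary coverage}

For caching rate optimizers, define the {\em availability} of the game as
\[
\bar\Lambda=\max_{c,i,j}\ \theta_c^iu_c^i\sum_kA_{jk}.
\]
It is the largest mean number of copies of a content within range of a user when the content's CP holds all the memory. For one pool and one class it is the largest availability in the sense of \cite{source}.

\begin{thm}[Availability threshold]\label{thm:half}
i. If all CPs are caching rate optimizers and $\bar\Lambda\le1/2$, the caching game has exactly one Nash equilibrium, whatever the matrix $A$.\\
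ii. For every $\Lambda>1/2$ there is a caching game, with a suitable matrix, one content class and convex tariffs, that has $\bar\Lambda\le\Lambda$ and two pure Nash equilibria.
\end{thm}

\subsection{Necessity of balance}

\begin{thm}[Maximal domain]\label{thm:max}
Let $V$ be a continuously differentiable loss with negative partial derivatives that is not $a$-balanced. For all large $n$ there is a four-player Kelly game, on two copies of the $K$ pools, with two pure Nash equilibria. Player 1 has loss $V(nx)$ on the first copies and player 2 has loss $V(nx)$ on the second. Players 3 and 4 have balanced losses of the form $g\exp(-\theta\sum_{k\in S}a_kx_k)$.
\end{thm}

Thus no such loss can be added to the class in Thm.~\ref{thm:general}, if the class is to remain closed under rescaling and under transfer to other pools of the same weights.

\section{Numerical Example}\label{sec:num}

Take two pools, two CPs and one class, with
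\[
A=\begin{pmatrix}1&2\\2&1\end{pmatrix},\quad B=\begin{pmatrix}10&3\\3&10\end{pmatrix},\quad \delta_1=\delta_2=1,\quad \theta=6\log4,\quad P_{ck}(b)=b .
\]
CP $c$ has demand $9\cdot4^8/\theta$ from group $c$ and none from the other group. The following values are exact.
\[
\begin{array}{c|c|c|c|c|c}
b_1&b_2&p&x_1&-\nabla V_1(x_1)&(\gamma_{11},\gamma_{12})\\\hline
(2,3)&(3,2)&(6,6)&(1/3,1/2)&(9,18)&(1,3/2)\\
(8,3)&(3,8)&(12,12)&(2/3,1/4)&(36,72)&(1,9/2)
\end{array}
\]
By symmetry and Lemma~\ref{lem:br}, both rows are equilibria. In the second, each CP pays $11$ instead of $5$ and has four times the MCR.

\section{Conclusions}\label{sec:concl}

The uniqueness theorem of \cite{source} extends, for all parameters, to laminar coverage and to no other. With fixed caching policies it extends to all coverage matrices up to availability $1/2$. Outside these cases, the tariffs need not determine the MNO's revenue or the quality of service.

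Our results need positive reservations and separate bounds for each pool. Thm.~\ref{thm:half} does not cover simultaneous optimizers with several classes, and its counterexample uses nonlinear tariffs. The update \eqref{eq:update} differs from myopic best response, so we do not settle the conjectures of \cite{source} on those dynamics or on the revenue-maximizing price. It would also be useful to know which matrices guarantee uniqueness for two CPs.

\begin{thebibliography}{99}
\bibitem{source} F. De Pellegrini, A. Massaro, L. Goratti and R. El-Azouzi, ``Competitive caching of contents in 5G edge cloud networks,'' arXiv:1612.01593, 2016.
\bibitem{kelly} F. Kelly, ``Charging and rate control for elastic traffic,'' {\em Eur. Trans. Telecommun.}, vol. 8, 1997.
\bibitem{JT} R. Johari and J. N. Tsitsiklis, ``Efficiency loss in a network resource allocation game,'' {\em Math. Oper. Res.}, vol. 29, 2004.
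\bibitem{MB} R. T. Maheswaran and T. Ba\c{s}ar, ``Nash equilibrium and decentralized negotiation in auctioning divisible resources,'' {\em Group Decis. Negot.}, vol. 12, 2003.
\bibitem{CH} R. Cornes and R. Hartley, ``The geometry of aggregative games,'' Univ. of Manchester, EDP-0514, 2005.
\bibitem{BM} Y. Ben Mazziane, C.-M. Mboulou Moutoubi, E. Altman and F. De Pellegrini, ``Learning in proportional allocation auctions games,'' arXiv:2603.25303, 2026.
\bibitem{rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' {\em Econometrica}, vol. 33, 1965.
\bibitem{ghosh} A. Ghosh, ``Continuous best-response dynamics in concave games,'' arXiv:2612.39751, 2026.
\bibitem{XZZ} J. Xu, Y. Zenou and J. Zhou, ``Equilibrium characterization and shock propagation in conflict networks,'' {\em J. Econ. Theory}, vol. 206, 2022.
\bibitem{MNG} M. Maljkovic, G. Nilsson and N. Geroliminis, ``Resource-splitting games with Tullock-based lossy contests,'' arXiv:2507.13853, 2025.
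\bibitem{FLZ} M. Feldman, K. Lai and L. Zhang, ``The proportional-share allocation market for computational resources,'' {\em IEEE Trans. Parallel Distrib. Syst.}, vol. 20, 2009.
\bibitem{WCCY} Z. Wang, Z. Cao, Y. Cui and Y. Yang, ``Joint and competitive caching designs in large-scale multi-tier wireless multicasting networks,'' arXiv:1706.07903, 2017.
\bibitem{SSPA} H. Sedghani, Z. Seyedi, M. Passacantando and D. Ardagna, ``Decentralized edge caching under budget and storage constraints: a game-theoretic approach,'' arXiv:2605.04023, 2026.
\bibitem{ORS} A. Orda, R. Rom and N. Shimkin, ``Competitive routing in multiuser communication networks,'' {\em IEEE/ACM Trans. Netw.}, vol. 1, 1993.
\bibitem{RS} O. Richman and N. Shimkin, ``Topological uniqueness of the Nash equilibrium for selfish routing with atomic users,'' {\em Math. Oper. Res.}, vol. 32, 2007.
\bibitem{HT} T. Harks and V. Timmermans, ``Uniqueness of equilibria in atomic splittable polymatroid congestion games,'' arXiv:1512.01375.
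\bibitem{harks} T. Harks, ``Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games,'' arXiv:2611.25757, 2026.
\bibitem{murota} K. Murota, {\em Discrete Convex Analysis}. SIAM, 2003.
\bibitem{AH} K. J. Arrow and F. H. Hahn, {\em General Competitive Analysis}. Holden-Day, 1971.
\bibitem{CF} R. Cole and L. Fleischer, ``Fast-converging tatonnement algorithms for one-time and ongoing market problems,'' in {\em Proc. STOC}, 2008.
\bibitem{MS} K. Murota and A. Shioura, ``Conjugacy relationship between M-convex and L-convex functions in continuous variables,'' {\em Math. Program.}, vol. 101, 2004.
\bibitem{rock} R. T. Rockafellar, {\em Convex Analysis}. Princeton Univ. Press, 1970.
\end{thebibliography}

\section{Appendix}

We write $y(S)=\sum_{k\in S}y_k$. The indicator vector of $S$ is $\one_S$, and $\one_k$ is the $k$-th unit vector.

\subsection{Proof of Lemma~\ref{lem:obs}}
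\begin{IEEEproof}
Suppose that neither pattern occurs. Without II, the row supports form a laminar family. Without I, any two rows are proportional on the intersection of their supports. The distinct maximal supports are disjoint. On each of them, let $a$ equal one row with that support, and put $a_k=1$ elsewhere. Every row is then a positive multiple of $a$ on its own support.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:lam}}
\begin{IEEEproof}
Rescaling the coordinates, we may assume $a=\one$. Let $d=x'-x$ and $U=\{k:m'_k>m_k\}$. The nonempty sets $S_j$, the singletons and the set of all pools form a tree under inclusion. Attach one more node above its root. Send a signed flow $d(S)$ upwards along the edge above each set $S$. The flow is conserved except at the singletons and the extra node.

Decompose it into paths that follow the direction of the flow. This writes $d$ as a positive combination of vectors $v$ of the form $\one_k-\one_l$, $\one_k$ or $-\one_l$. For each such $v$ and each $S$ in the tree, $v(S)$ is zero or has the sign of $d(S)$.

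Hence, for small $\varepsilon>0$, the numbers $x(S)+\varepsilon v(S)$ and $x'(S)-\varepsilon v(S)$ lie between $x(S)$ and $x'(S)$. The singletons show that $x+\varepsilon v$ and $x'-\varepsilon v$ belong to $Q$. Convexity of the $f_j$ gives
\[
F(x+\varepsilon v)+F(x'-\varepsilon v)\le F(x)+F(x').
\]
Optimality of $x$ and $x'$ then yields $(m'-m)\cdot v\le0$. If $v(U)>0$, then $v=\one_k$ or $v=\one_k-\one_l$ with $k\in U$ and $l\notin U$, so that $(m'-m)\cdot v>0$. Therefore every $v$ has $v(U)\le0$, and $d(U)\le0$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:mcr}}
\begin{IEEEproof}
The function \eqref{eq:rate} is clearly a loss. For laminar $A$ it has the form in Lemma~\ref{lem:lam}, which we apply with $Q=\R_+^K$.

The function \eqref{eq:sim} is nonincreasing, and it is convex as a partial minimum of a jointly convex problem. It is Lipschitz because the $F_c^i$ are, and because a decrease of $x_k$ by $t$ can be met by decreasing the $x^i_k$ by at most $t$ in total.

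Now let $A$ be laminar. Add a class $0$ for unused memory, with $F_c^0=0$ and $Q_c^0=\R_+^K$, so that the constraint reads $\sum_{i\ge0}x^i=x$. The minimization of $V_c(x)+m\cdot x$ then separates over classes. If $x$ is demanded at $m$ and $(x^i)$ is an optimal placement, each $x^i$ minimizes $F_c^i(y)+m\cdot y$ on $Q_c^i$. Applying Lemma~\ref{lem:lam} to each class and summing gives \eqref{eq:sub}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:other}}
\begin{IEEEproof}
Again assume $a=\one$. Let $x,x'$ be demanded at $m,m'$.

i. Put $G(m)=\sup_{y\ge0}\{-V(y)-m\cdot y\}$. By the conjugacy theorem of \cite{MS}, the conjugate of a closed proper M$^\natural$-convex function is L$^\natural$-convex. For $G$ this means
\[
G(u)+G(v)\ge G\big((u-\varepsilon\one)\vee v\big)+G\big(u\wedge(v+\varepsilon\one)\big)\qquad(u,v\in\R^K,\ \varepsilon\ge0).
\]
Let $U=\{k:m'_k>m_k\}$ be nonempty, and put $\varepsilon=\min_{k\in U}(m'_k-m_k)$ and $w=m\vee m'$. Use the inequality for $(w,m)$ with this $\varepsilon$, and for $(m',w-\varepsilon\one_U)$ with shift zero:
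\begin{align*}
G(w)+G(m)&\ge G(w-\varepsilon\one_U)+G(m+\varepsilon\one_U),\\
G(m')+G(w-\varepsilon\one_U)&\ge G(w)+G(m'-\varepsilon\one_U).
\end{align*}
The left sides are finite, since $G$ is nonincreasing and finite at $m$ and $m'$. Adding, and testing the suprema at $x$ and $x'$, we get
\[
G(m)+G(m')\ge G(m+\varepsilon\one_U)+G(m'-\varepsilon\one_U)\ge G(m)+G(m')+\varepsilon\big(x'(U)-x(U)\big).
\]
This is \eqref{eq:sub}.

ii. A pool other than $k,l$ is demanded in positive amount only at price zero, so it is not in $Z$. If $Z\neq\emptyset$, we may assume by symmetry that $x'_k>x_k$ and $m'_k>m_k$. The number $z=\min\{x_k,x_l\}$ minimizes $h(t)+(m_k+m_l)t$ over $t\ge0$, and likewise for $z'$. Since $m'_k>0$, we have $z'=x'_k>z$. Hence $m'_k+m'_l\le m_k+m_l$, so $m_l>m'_l\ge0$ and $x_l=z$. It follows that $x'_l-x_l\ge z'-z\ge x'_k-x_k$ and $l\notin Z$. This proves \eqref{eq:bal}.
\end{IEEEproof}

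\subsection{Proof of Lemma~\ref{lem:br}}
\begin{IEEEproof}
Fix a player and drop its index. Let $o_k\in[\delta_k,\bar p_k]$ be the sum of the reservation and the opponents' bids in pool $k$.

i. Suppose that $b,b'$ are best responses to a mixed profile and $b_k\ne b'_k$. The share $t/(t+o_k)$ is strictly concave in $t$, and $o_k$ ranges over a compact set. So, for small $\varepsilon>0$, the bid $(b+b')/2-\varepsilon\one_k$ obtains at least the average of the two share vectors, for every $o$. Its loss is at most the average loss and its payment is strictly below the average payment. This is a contradiction, so best responses are unique.

ii. Obtaining share $y$ in pool $k$ costs $\Psi_k(y)=P_k(o_ky/(1-y))$, for $0\le y\le B_k/(B_k+o_k)$. This function is convex. Extend it and $V$ by $+\infty$ outside their domains. As $o_k=p_k(1-x_k)$, one-sided differentiation gives
\[
\partial\Psi_k(x_k)=\frac{p_k}{1-x_k}\,\Gamma_k(p_kx_k).
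\]
The domains of $V$ and $\sum_k\Psi_k$ have a common interior point. Hence the subdifferential of their sum is the sum of their subdifferentials \cite[Thm.~23.8]{rock}. So $x$ is optimal exactly when some $m$ satisfies $-m\in\partial V(x)$ and $m_k\in\partial\Psi_k(x_k)$ for all $k$. This says that $x$ is a reply.

iii. The point $x$ is demanded at $m$ exactly when $m_k\ge-\partial_kV(x)$ for all $k$, with equality if $x_k>0$. Lowering $m_k$ where $x_k=0$ preserves \eqref{eq:reply}, because $\Gamma_k(0)$ is a half-line unbounded below.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:reply}}
\begin{IEEEproof}
We drop the index $c$. Let $P'_k$ be the right derivative of $P_k$, and define
\[
\Phi_k(y)=\int_0^y\frac{p_kP'_k(p_ks)}{1-s}\,ds\qquad\text{for } y\in[0,1)\cap[0,B_k/p_k],
\]
with value $+\infty$ elsewhere. This function is convex, and $\partial\Phi_k(y)=\Gamma_k(p_ky)\,p_k/(1-y)$ on its domain. If $B_k\ge p_k$, it tends to $+\infty$ as $y\to1$. Thus $V+\sum_k\Phi_k$ attains its minimum. By the sum rule, a minimizer is a reply.

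Let $x,x'$ be any replies to $p,p'$, with vectors $m,m'$. For every pool $l$,
\begin{equation}\label{eq:mono}
p'_lx'_l>p_lx_l\quad\text{and}\quad\frac{p'_l}{1-x'_l}>\frac{p_l}{1-x_l}\qquad\Longrightarrow\qquad m'_l>m_l .
\end{equation}
Indeed, $\gamma'_l\ge\gamma_l$ by convexity of the tariff, and $\gamma'_l>0$ because the tariff is strictly increasing and the bid is positive. The same holds with primed and unprimed quantities exchanged.

Now let $p,p'$ be as in the statement and $x\ne x'$. By \eqref{eq:mono}, every $l\ne k$ with $x'_l\ne x_l$ lies in $Z$. Then \eqref{eq:bal} forces $k\notin Z$ and $\sum_{l\ne k}a_l|x'_l-x_l|\le a_k|x'_k-x_k|$. If $x'_k>x_k$, then \eqref{eq:mono} would put $k$ in $Z$. So $d=x_k-x'_k>0$. Since $x_k\le1$ and $1-x'_k\le1$,
\begin{equation}\label{eq:exp}
x'_k\le(1-d)x_k\le e^{-d}x_k,\qquad 1-x_k\le(1-d)(1-x'_k)\le e^{-d}(1-x'_k).
\end{equation}
If $d>\tau$, these bounds and the exchanged form of \eqref{eq:mono} give $m_k>m'_k$, and again $k\in Z$. Hence \eqref{eq:dom} holds. The case $\tau=0$ shows that the reply is unique.
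\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{IEEEproof}
Write $\ell=\log p$ and $D=\prod_k[\log\delta_k,\log\bar p_k]$. Put
\[
E_k(\ell)=\delta_k/p_k+\sum_cx_{ck}(p)-1,\qquad T(\ell)=\ell+E(\ell)/(C+1).
\]
By Lemmas~\ref{lem:br} and~\ref{lem:reply}, the formula $b_{ck}=p_kx_{ck}(p)$ is a bijection from the zeros of $E$ in $D$ to the Nash equilibria. We show that $T$ is a contraction of $D$.

Increase one coordinate $\ell_k$ by $\tau$, staying in $D$. Then $\delta_k/p_k$ falls by some $w\in[\kappa\tau,\tau]$. By \eqref{eq:dom}, $\sum_cx_{ck}$ falls by some $s\in[0,C\tau]$, and the change $\Delta T$ satisfies
\[
\Delta T_k=\tau-\frac{s+w}{C+1}\ge0,\qquad \sum_{l\ne k}a_l|\Delta T_l|\le\frac{a_ks}{C+1}.
\]
Therefore
\[
\|\Delta T\|\le a_k\Big(\tau-\frac w{C+1}\Big)\le\Big(1-\frac\kappa{C+1}\Big)a_k\tau .
\]
Changing one coordinate at a time, we find that $T$ is Lipschitz on $D$ with constant $1-\kappa/(C+1)$.

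We have $E_k\ge0$ when $p_k=\delta_k$. We have $E_k\le0$ when $p_k=\bar p_k$, since $p_kx_{ck}\le B_{ck}$. As $T_k$ is nondecreasing in $\ell_k$, it follows that $T(D)\subseteq D$. Banach's fixed point theorem gives all the claims.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:laminar}}
\begin{IEEEproof}
Prop.~\ref{prop:mcr} and Thm.~\ref{thm:general} show that i implies ii and convergence. Clearly ii implies iii. Suppose that $A$ is not laminar, and take the rows $\alpha,\beta$ of Lemma~\ref{lem:obs}. We use the same names for the corresponding groups.

Take one class, unit prices and a common catalogue size larger than every $N_k$. The two types of CP then coincide. The common value $\theta$ can be made as large as we like through $r$. We construct two profiles, indexed by $\omega\in\{1,2\}$. By Lemma~\ref{lem:br}, it suffices that
\[
\gamma_{ck}=-\partial_kV_c(x_c)\,(1-x_{ck})/p_k
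\]
be at most $1$ for zero bids, at least $1$ for bids at their bound, and equal to $1$ otherwise. Pools outside the pattern receive zero bids and reservations so large that $\gamma_{ck}\le1$. Bounds not specified below are larger than all bids.

{\em Pattern I.} Choose $h_1,h_2\in(0,1/4]$ with
\[
\frac{\alpha_1}{\alpha_2}<\frac{h_2}{h_1}<\frac{\beta_1}{\beta_2},\qquad h_1\le\frac{\alpha_2}{4\alpha_1},\qquad h_2\le\frac{\beta_1}{4\beta_2}.
\]
Define $s_1,s_2$ by
\[
\alpha_2s_2=\alpha_1h_1+\frac{\log4}\theta,\qquad \beta_1s_1=\beta_2h_2+\frac{\log4}\theta .
\]
For large $\theta$ we have $0<s_k<h_k$. Set
\[
\delta_k=h_k-s_k,\quad p_k=1/\omega,\quad x_1=(1-\omega h_1,\ \omega s_2),\quad x_2=(\omega s_1,\ 1-\omega h_2).
\]
The bids $b_{ck}=p_kx_{ck}$ satisfy \eqref{eq:share}. The bids $b_{12}=s_2$ and $b_{21}=s_1$ do not depend on $\omega$, and we take them as bounds.

CP 1 has demand only from $\alpha$, and CP 2 only from $\beta$. Since $\theta\,\alpha\cdot x_1=\theta\alpha_1+\omega\log4$, the number $\gamma_{11}$ is proportional to $\omega^24^{-\omega}$. This is the same for $\omega=1$ and $\omega=2$. So one choice of the demand rate gives $\gamma_{11}=1$ in both profiles. Then
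\[
\gamma_{12}=\frac{\alpha_2(1-\omega s_2)}{\alpha_1\omega h_1}\ge\frac{\alpha_2}{4\alpha_1h_1}\ge1 .
\]
The argument for CP 2 is symmetric.

{\em Pattern II.} Put
\[
L=2\max\Big\{\frac{\alpha_2}{\alpha_1},\frac{\beta_2}{\beta_3}\Big\},\qquad \varepsilon=\frac1{8(L+1)},\qquad \eta=\frac{2(1+8\varepsilon)}{1+4\varepsilon},
\]
and define $s_1,h_1,s_3,h_3$ by
\begin{align*}
\alpha_1s_1&=2\varepsilon\alpha_2+\theta^{-1}\log\eta,&\alpha_1h_1&=3\varepsilon\alpha_2-\theta^{-1}\log4,\\
\beta_3s_3&=2\varepsilon\beta_2+\theta^{-1}\log\eta,&\beta_3h_3&=3\varepsilon\beta_2-\theta^{-1}\log4 .
\end{align*}
For large $\theta$ we have $0<s_k<h_k<1/4$ for $k=1,3$. Set $\delta=(h_1-s_1,\ L\varepsilon,\ h_3-s_3)$, $p=(1,L,1)/\omega$ and
\[
x_1=(\omega s_1,\ \tfrac12-2\omega\varepsilon,\ 0),\quad x_2=(0,\ \tfrac12-2\omega\varepsilon,\ \omega s_3),\quad x_3=(1-\omega h_1,\ 3\omega\varepsilon,\ 1-\omega h_3).
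\]
Again \eqref{eq:share} holds. We take the constant bids $b_{11}=s_1$, $b_{23}=s_3$ and $b_{32}=3L\varepsilon$ as bounds. CP 1 has demand only from $\alpha$, CP 2 only from $\beta$, and CP 3 from both.

Since $\theta\,\alpha\cdot x_1=\theta\alpha_2/2+\omega\log\eta$, the number $\gamma_{12}$ is proportional to $\omega(1+4\omega\varepsilon)\eta^{-\omega}$. By the choice of $\eta$, this is the same in both profiles. Choose the demand rate so that $\gamma_{12}=1$. Then $\gamma_{13}=0$ and
\[
\gamma_{11}=\frac{L\alpha_1(1-\omega s_1)}{\alpha_2(\frac12+2\omega\varepsilon)}\ge\frac{L\alpha_1}{2\alpha_2}\ge1 .
\]
CP 2 is symmetric.

For CP 3 we have $\theta\,\alpha\cdot x_3=\theta\alpha_1+\omega\log4$ and $\theta\,\beta\cdot x_3=\theta\beta_3+\omega\log4$. Only group $\alpha$ contributes to $\gamma_{31}$, and only group $\beta$ to $\gamma_{33}$. Both are proportional to $\omega^24^{-\omega}$, so the two demand rates can be chosen to give $\gamma_{31}=\gamma_{33}=1$. Keeping only the contribution of $\alpha$,
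\[
\gamma_{32}\ge\frac{\alpha_2(1-3\omega\varepsilon)}{L\alpha_1\omega h_1}\ge\frac{1-6\varepsilon}{6L\varepsilon}\ge1 .
\]
For each pattern both profiles are equilibria, and their totals differ. So iii fails.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:half}}

This proof and the next use the following {\em tariff fitting} step. Given $0<b<b'$ and $0<\gamma<\gamma'$, some tariff has derivative $\gamma$ at $b$ and $\gamma'$ at $b'$. Indeed, take a suitable multiple of the power with exponent $1+\log(\gamma'/\gamma)/\log(b'/b)$. We always pair it with a bound larger than $b'$.

\begin{IEEEproof}
i. Costs are continuous and convex in a player's own bids, and strategy sets are compact and convex. So an equilibrium exists \cite[Thm.~1]{rosen}. All equilibria are pure by Lemma~\ref{lem:br}.

Compare two equilibria. Put $\tau=\max_k|\log(p'_k/p_k)|$ and $d_c=\max_k|x'_{ck}-x_{ck}|$. The function $m_{ck}=-\partial_kV_c$ is a nonnegative combination of terms $e^{-v\cdot x}$ with $v\ge0$ and $\sum_lv_l\le1/2$. If it vanishes identically, CP $c$ bids zero in pool $k$ in both equilibria. Otherwise it is positive and
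\[
|\log(m'_{ck}/m_{ck})|\le d_c/2 .
\]

We claim that $d_c\le2\tau$. We may assume $d_c>\tau$ and, by symmetry, $x_{cl}-x'_{cl}=d_c$ for some $l$. The first bound in \eqref{eq:exp} gives $b'_{cl}<b_{cl}$, so $\gamma'_{cl}\le\gamma_{cl}$. The second gives
\[
0\ge\log(\gamma'_{cl}/\gamma_{cl})\ge-d_c/2+d_c-\tau,
\]
which proves the claim.

If $\tau>0$, assume by symmetry that $p'_k=e^\tau p_k$ for some $k$. The share $\delta_k/p_k$ falls, so some CP has $x'_{ck}>x_{ck}$. Its bid rises, so $\gamma'_{ck}\ge\gamma_{ck}$. But $\log(\gamma'_{ck}/\gamma_{ck})<d_c/2-\tau\le0$, a contradiction. Hence $\tau=0$, every $d_c$ is zero, and the equilibria coincide.

ii. We first build one CP, and then a market of copies of it.

{\em One CP.} Fix $\lambda$ with $1/2<\lambda<\min\{\Lambda,1\}$. The iterates of $h\mapsto1+\lambda h$ from $1/2$ tend to $1/(1-\lambda)>1/\lambda$. Take enough of them and multiply them all by a factor slightly below one. This gives $h_1,\dots,h_n>0$ with
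\begin{equation}\label{eq:chain}
(1+\lambda)h_1<1,\qquad h_{j+1}<1+\lambda h_j\ \ (j<n),\qquad \lambda h_n>1 .
\end{equation}
Choose an integer $R$ so large that $h_0:=\sum_{j=1}^nh_j/R<\lambda h_n-1$. The CP uses $H=n+R$ pools. Define signs $\sigma_k$ and a direction $\xi$ by
\[
\sigma_k=(-1)^{n-k},\ \ \xi_k=-\sigma_kh_k\quad(k\le n),\qquad\qquad \sigma_k=1,\ \ \xi_k=h_0\quad(k>n).
\]
Then $s:=\sum_k\sigma_k\xi_k=0$. Take $\theta=1$ and $n$ user groups, so that
\[
V(x)=\sum_{j<n}\varepsilon^{2j}e^{-\lambda x_j-\varepsilon x_{j+1}}+\varepsilon^{2n}e^{-\lambda x_n-\varepsilon\sum_{k>n}x_k}.
\]
Let $\nu_k(x)$ be the derivative of $\log(-\partial_kV)$ at $x$ along $\xi$. As $\varepsilon\to0$, uniformly on $[0,1]^H$,
\[
\nu_1\to-\lambda\xi_1,\qquad \nu_k\to-\lambda\xi_{k-1}\ \ (1<k\le n),\qquad \nu_k\to\lambda h_n\ \ (k>n).
\]
By \eqref{eq:chain} and the choice of $h_0$, each limit of $\xi_k(\nu_k-\sigma_k-\xi_k)$ is positive. Fix a small $\varepsilon$ with $\lambda+R\varepsilon\le\Lambda$, and then a large integer $W$, so that
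\begin{equation}\label{eq:signs}
\xi_k\Big(\nu_k(x)-\sigma_k-\frac{\xi_k}{1-x_k}\Big)>0,\qquad \xi_k\Big(\sigma_k+\frac{\xi_k}{x_k}\Big)>0
\end{equation}
for all $k$, with a uniform margin on $(0,1/W]^H$. Finally increase $h_0$ slightly, so that $0<Ws<1$ and \eqref{eq:signs} still holds.

{\em The market.} The pools are the pairs $(l,\chi)\in\mathbb Z_H\times\{\pm1\}$. For each $(t,\zeta)\in\mathbb Z_H\times\{\pm1\}$ take $W$ copies of the CP, each with its own groups. Their $k$-th pool is $(k+t,\zeta\sigma_k)$ and their direction is $\zeta\xi$. In all other pools they have zero marginal value, unit price and zero bid. Every pool $(l,\chi)$ is the $k$-th pool of exactly $W$ CPs, for each $k$. So the directions in that pool sum to $\chi Ws$.

For small $\tau>0$, give pool $(l,\chi)$ the reservation
\[
\delta_\chi=\frac{\chi\tau Ws}{1-e^{-\chi\tau}},
\]
which tends to $Ws\in(0,1)$ as $\tau\to0$. In the first profile the pool has total $1$, and each of its $WH$ users has share $(1-\delta_\chi)/(WH)$. In the second it has total $e^{\chi\tau}$, and each CP's shares have moved by $\tau\zeta\xi$. Both profiles satisfy \eqref{eq:share}.

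Between the profiles, $\log\gamma_{ck}$ and $\log b_{ck}$ change by $\zeta\tau$ times the first and the second bracket in \eqref{eq:signs}, respectively, up to $o(\tau)$. For small $\tau$ the two changes are nonzero and have the same sign. Tariff fitting and Lemma~\ref{lem:br} make both profiles equilibria.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:max}}
\begin{IEEEproof}
Let $(y,m)$ and $(y',m')$ violate \eqref{eq:bal}. Replace $m,m'$ by $-\nabla V(y),-\nabla V(y')$. This only lowers prices at zero coordinates, so no pool leaves $Z$. After a small perturbation, $y$ and $y'$ are positive, differ in every coordinate, and still violate \eqref{eq:bal}.

For each $k$, name the pairs $(y_k,m_k)$ and $(y'_k,m'_k)$ as $(y_k^\pm,m_k^\pm)$, so that $y_k^+>y_k^-$ if $k\in Z$ and $y_k^+<y_k^-$ otherwise. The violation says that
\[
s:=\sum_ka_k(y_k^+-y_k^-)>0 .
\]
Define
\[
t_k=\frac{m_k^+(n-y_k^+)}{m_k^-(n-y_k^-)}\ \ (k\in Z),\qquad t_k=\frac{y_k^-}{y_k^+}\ \ (k\notin Z),\qquad \delta_k=\frac{s}{2Kna_k(1-1/t_k)} .
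\]
As $n\to\infty$, each $t_k$ has a limit larger than $1$, and $\delta_k\to0$. Both copies of pool $k$ have reservation $\delta_k$.

In the first profile, players 1 and 2 hold $y/n$ and $y'/n$ in their respective copies. In the second they hold $y'/n$ and $y/n$. Call a copy of pool $k$ {\em low} when its holder has $y_k^-/n$, and {\em high} otherwise. Its total is $1$ when low and $t_k$ when high.

For $k\in Z$, the holder's value of $\gamma$ is the same in both states. We use it as a linear price, with a large bound. For $k\notin Z$, the holder's bid is the same in both states. We use it as the bound, with a positive linear price below both values of $\gamma$. Thus players 1 and 2 satisfy \eqref{eq:reply} on their copies.

Exactly one copy of each pool is high in the first profile, and it is low in the second. Let $S$ be the set of these copies for player 3, and its complement for player 4. Each takes all the remaining memory in its set:
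\[
w_k^-=1-\delta_k-y_k^-/n\ \text{ when low},\qquad w_k^+=1-\delta_k/t_k-y_k^+/n\ \text{ when high}.
\]
For large $n$ these shares lie in $(0,1)$ and $t_kw_k^+>w_k^-$. So the bids of these players are larger in the high state.

Moreover, $\sum_ka_k(w_k^+-w_k^-)=-s/(2n)$. Their marginal values are therefore larger in the high state by the factor $e^{\theta s/(2n)}$. For fixed $n$ and large $\theta$, each of their values of $\gamma$ is larger in the high state too, and tariff fitting gives \eqref{eq:reply}.

In all other pools a player has zero marginal value, unit price and zero bid. By Lemma~\ref{lem:br}, both profiles are equilibria. The losses of players 3 and 4 are balanced by Lemma~\ref{lem:lam}.
\end{IEEEproof}

\end{document}
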